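# Causal Effect Inference for Structured Treatments Beyond Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional average treatment effects (CATEs) of structured treatments when inverse propensity weights are exponentially large or do not exist. For product effects with learned, unrestricted feature maps, we (i) characterize identification, (ii) bound the error on counterfactual covariate–treatment pairs by a power of the regret on observed pairs, and determine the optimal power, and (iii) show that nothing is lost in the rate when the true features overlap. Results (ii) and (iii) assume a sub-Gaussian assignment score and do not depend on the dimension of the covariates or treatments. The main tool is a new reverse hypercontractive inequality for matrix-valued functions.

## 1 Introduction

A central reason to model the structure of a treatment (a molecule, an image, a text) is to predict its effect on individuals who would not ordinarily receive it. The usual justification is *overlap*: every individual has an appreciable chance of receiving every treatment. For structured treatments this is rarely credible. If each of $N$ components of a treatment depends even mildly on the covariates, the variance of the inverse propensity weights typically grows exponentially in $N$. High-dimensional covariates cause a similar problem [2].

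Kaddour et al. [1] model the outcome as a *product effect* $g(x)^\top h(t)$ and learn both feature maps by minimizing a generalized Robinson loss. The regret of that loss measures error only under the observed assignment. Their theory takes the features to be fixed and known. This leaves a basic question open: **when both feature maps are learned, does a small regret say anything about pairs $(x,t)$ that essentially never occur?**

We show that it does. Our contributions are:

- **Identification:** Product effects of any fixed rank are identified exactly when the assignment excludes no rectangle of covariates and treatments.
- **Dimension-free transfer bound:** If the assignment score is $\Lambda$-sub-Gaussian, every model of rank $d$ satisfies
$$\text{counterfactual error}\le \mathrm{poly}(d)\cdot(\text{regret})^{\theta}\qquad\text{for each }\theta<1-\frac{\Lambda}{\sqrt{1+\Lambda^2}}.$$
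The feature maps need only be bounded and measurable.
- **Oracle rate:** If the *true* features overlap, the exponent becomes $1$. No overlap condition is placed on the learned features.
- **Matching lower bounds:** The exponent above is minimax optimal, and in the worst case the sample size must be at least the rank.
- **Matrix reverse hypercontractivity:** The conditional second-moment matrix of any treatment representation concentrates multiplicatively, in all directions at once, at a cost linear in $d$.

## 2 Related Work

Closest to our work is [1], where regret is converted into estimation error by a compactness argument in a known finite-dimensional space. Learned representations do not lie in such a space.

Extrapolation with learned bilinear models is studied in [4, 5]. There the training law must dominate certain product distributions with a bounded density ratio. In the Gaussian design of Section 4.2, any such ratio is exponential in the dimension. Guarantees for matrix completion on expanders either keep an additive error or need a second singular value that is small relative to the rank [6, 7, 8]. Our bounds vanish with the regret for every finite $\Lambda$.

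For rank one and the Gaussian design, our transfer bound follows from Borell's reverse hypercontractivity [9, 10]. The difficulty at higher rank is cancellation between the terms of $g^\top h$. Further related work is in Appendix A.

## 3 Preliminaries

### 3.1 CATEs and Product Effects

Covariates $X\in\mathcal X$ and treatments $T\in\mathcal T$ take values in standard Borel spaces and have joint law $P$. Let $f^*(x,t)=\mathbb E[Y\mid X=x,\mathrm{do}(T=t)]$. A function $f$ defines the CATE $\tau_f(t',t,x)=f(x,t')-f(x,t)$.

**Assumption 1 (Unconfoundedness).** $\mathbb E[Y\mid X,T]=f^*(X,T)$ almost surely.

Let $\Pi_d$ be the set of functions $g(x)^\top h(t)$, where $g,h$ are measurable maps into the Euclidean unit ball of $\mathbb R^d$. Let $\mathcal F_d$ be the set of functions $b(x)+\varphi(x,t)$ with $\varphi\in\Pi_d$ and an arbitrary measurable baseline $b$.

**Assumption 2 (Product effect).** $f^*=b^*+g^{*\top}h^*\in\mathcal F_d$.

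Assumptions 1 and 2 hold throughout.

### 3.2 Regret and Counterfactual Error

Let $Q=P_X\otimes P_T$ be the law of the randomized experiment with the same individuals and the same treatments. Define
$$R(f)=\mathbb E\,\mathrm{Var}_P\big((f-f^*)(X,T)\mid X\big),\qquad U(f)=\mathbb E\,\mathrm{Var}_Q\big((f-f^*)(X,T)\mid X\big).$$
Both equal $\frac12\mathbb E(\tau_f-\tau_{f^*})^2(T',T,X)$. In $R$, the treatments $T,T'$ are independent draws from $P(\cdot\mid X)$. In $U$, they are independent draws from $P_T$. They correspond to the weighted and unweighted PEHE metrics of [1], without truncation to the most likely treatments.

The *regret* $R$ is also the excess risk of the generalized Robinson loss [1],
$$\mathbb E\Big(Y-\mathbb E[Y\mid X]-g(X)^\top\big(h(T)-\mathbb E[h(T)\mid X]\big)\Big)^2.$$
Training therefore controls $R$, whereas reassigning treatments requires control of the *counterfactual error* $U$.

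To compare the two, let $f=b+g^\top h\in\mathcal F_d$, $\delta=g^\top h-g^{*\top}h^*$ and $e(x)=\mathbb E_P[\delta\mid X=x]$. Then $\delta-e$ is the inner product of $(g,-g^*,-e/\sqrt2)$ and $(h,h^*,\sqrt2)$, and both vectors have norm at most $2$. Hence
$$\varphi:=\tfrac14(\delta-e)\in\Pi_{2d+1},\qquad \mathbb E_P\varphi^2=\tfrac1{16}R(f),\qquad \mathbb E_Q\varphi^2\ge\tfrac1{16}U(f).\tag{1}$$
It is thus enough to compare $\mathbb E_Q\varphi^2$ with $\mathbb E_P\varphi^2$ for low-rank $\varphi$.

## 4 Extrapolation of Product Effects

### 4.1 Identification

**Proposition 1 (Reduction to rank one).** *Let $P$ be arbitrary and $d\ge1$.*

*(a) Suppose $\omega$ is nondecreasing and $\mathbb E\alpha(X)\,\mathbb E\beta(T)\le\omega(\mathbb E_P[\alpha(X)\beta(T)])$ for all measurable $\alpha,\beta$ with values in $[0,1]$. Then*
$$\mathbb E_Q\varphi^2\le8(625d)^d\,\omega(\mathbb E_P\varphi^2)\qquad\text{for all }\varphi\in\Pi_d.$$

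*(b) The implication $R(f)=0\Rightarrow U(f)=0$ holds for all $f,f^*\in\mathcal F_d$ if and only if $P(A\times B)>0$ whenever $P_X(A)P_T(B)>0$.* (Proof in Appendix B.)

The factor in (a) is useless at the ranks used in practice, which range from 50 to 600 in [1]. For general $P$ it cannot be reduced below $e^{c\sqrt d}$ (Remark 1, Appendix B). A polynomial bound must therefore use more than the rank-one inequality.

### 4.2 A Dimension-Free Transfer Bound

We replace overlap by a bound on how much the treatment reveals about any single direction of the covariates.

**Assumption 3 (Sub-Gaussian assignment score).** For some $N$, there is a variable $Z\sim\mathcal N(0,I_N)$ such that $X$ and $T$ are independent given $Z$. Write $\mathbb E_z$ for expectation given $Z=z$. There are $\Lambda>0$ and measurable maps $s_z:\mathcal T\to\mathbb R^N$ such that:

1. For every bounded measurable $\beta$, the map $z\mapsto\mathbb E_z\beta(T)$ is continuously differentiable, with gradient $\mathbb E_z[\beta(T)s_z(T)]$.
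2. $\mathbb E_z\exp(w^\top s_z(T))\le\exp(\Lambda^2|w|^2/2)$ for all $z,w\in\mathbb R^N$.

Typically $X$ is a function of $Z$ and $s_z(t)=\nabla_z\log p(t\mid z)$. The learner needs to know neither $Z$ nor the score. The assumption bounds the operator norm of the Fisher information of the assignment and leaves its trace unrestricted. We set
$$\rho=\Lambda/\sqrt{1+\Lambda^2}\in(0,1).$$
Three examples show its scope.

- **Gaussian design.** Let $X=Z$ and $T=\rho X+\sqrt{1-\rho^2}\,W$, with $W$ an independent standard Gaussian. The score is $\Lambda W$ for every $N$. In contrast, $\mathbb E_P(dQ/dP)^2\ge e^{\mathrm{KL}(Q\|P)}=e^{c_\rho N}$ with $c_\rho>0$.
- **Latent generative treatments.** Let $X=\Phi(Z)$ and $T=D(a(X)+W)$, where $a\circ\Phi$ is $C^1$ and $\Lambda$-Lipschitz. The decoder $D$ is any measurable map into graphs, images or texts. The score is $\mathbb E_z[J^\top W\mid T]$, with $J$ the Jacobian of $a\circ\Phi$, and it is $\Lambda$-sub-Gaussian by Jensen's inequality.
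- **Autoregressive treatments.** Let $X=Z$, and draw tokens from a finite alphabet with $p(t_j\mid t_{<j},z)\propto e^{\ell_j(t_{\le j},z)}$. Suppose each $\ell_j$ involves a fixed set of at most $K$ covariates, with continuous partial derivatives bounded by $B$, and each covariate enters at most $K$ positions. The score is a sum of martingale differences, and Hoeffding's lemma gives $\Lambda=BK$. The sequence length and the dependence on earlier tokens are unrestricted.

Let $\bar\Lambda=c_0\Lambda$, where $c_0$ is the universal constant in Fact 3 of Appendix C.

**Theorem 1 (Transfer bound).** *Under Assumption 3, every $\varphi\in\Pi_d$ satisfies*

- *(a) $\mathbb E_Q\varphi^2\le2d\,(\mathbb E_P\varphi^2)^{\theta_0}$, where $\theta_0=1/(6+16\bar\Lambda^2)$;*
- *(b) $\mathbb E_Q\varphi^2\le(2d)^{C(\Lambda,\theta)}(\mathbb E_P\varphi^2)^{\theta}$ for every $0<\theta<1-\rho$;*
- *(c) $\mathbb E_Q\varphi^2\le8(625d)^d(\mathbb E_P\varphi^2)^{1-\rho}$.*

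*Consequently, by (1), every $f\in\mathcal F_d$ satisfies*
$$U(f)\le96d\,R(f)^{\theta_0},\qquad U(f)\le(2d)^{C'(\Lambda,\theta)}R(f)^\theta,\qquad U(f)\le C_d\,R(f)^{1-\rho}.\tag{2}$$
(Proof in Appendix C.)

These inequalities are deterministic, so they apply to the output of any training procedure. They have three further consequences.

1. **Singular designs.** The bounds hold in the Gaussian design with $N=\infty$, where $P$ and $Q$ are mutually singular. To see this, replace $g,h$ by their conditional expectations given finitely many coordinates and apply martingale convergence.
2. **Overlap in features is automatic for most individuals.** If $|h|\le1$ and $\mathrm{Cov}(h(T))\succeq\lambda I$, then
$$\Pr\{\lambda_{\min}(\mathrm{Cov}(h(T)\mid X))\le y\}\le96d\,y^{\theta_0}/\lambda.$$
This is (2) with $f^*=0$, where $g(x)$ is a unit eigenvector for the smallest eigenvalue on this event and zero elsewhere.
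3. **Approximate product effects.** Suppose $f^*$ is only within uniform distance $a$ of $\mathcal F_d$. The triangle inequality gives $U(f)\le2a^2+192d\,(2R(f)+2a^2)^{\theta_0}$.

Parts (a) and (b) rest on the following inequality.

**Theorem 2 (Matrix reverse hypercontractivity).** *Suppose Assumption 3 holds. Let $H$ be a measurable map from $\mathcal T$ to symmetric $d\times d$ matrices, with $\epsilon I\preceq H\preceq I$ for some $\epsilon>0$, and let $M(z)=\mathbb E_zH(T)$. If $Z'$ is an independent copy of $Z$ and $0<p\le1/2$, then*
$$\mathbb E\,\mathrm{tr}\big[(M(Z)^{-1}M(Z'))^p\big]\le d\,\epsilon^{-4\bar\Lambda^2p^2}.$$

The trivial bound is $d\epsilon^{-p}$. Theorem 2 makes the exponent quadratic in $p$ and keeps the factor $d$. A union bound over directions would cost a factor exponential in $d$.

### 4.3 Oracle Bound under Overlap in the True Features

The exponent improves to $1$ if the true features vary for each individual and each treatment.

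**Assumption 4 (Overlap in the true features).** For some $\lambda>0$, almost surely,
$$\mathrm{Cov}(h^*(T)\mid X)\succeq\lambda I_d,\qquad\mathbb E[g^*(X)g^*(X)^\top\mid T]\succeq\lambda I_d.$$

Taking traces shows that $d\le1/\lambda$. As an example, take the Gaussian design with $g_j^*(x)=\cos(w_j^\top x)/\sqrt d$ and $h_j^*(t)=\cos(w_j^\top t)/\sqrt d$ for orthonormal vectors $w_j$. Assumption 4 then holds with $\lambda=c_\rho/d$ for every $N\ge d$.

**Theorem 3 (Oracle bound).** *Under Assumptions 3 and 4, there is a constant $C=C(\Lambda)$ such that*
$$U(f)\le(2/\lambda)^{C}R(f)\qquad\text{for every }f\in\mathcal F_d.$$
(Proof in Appendix D.)

Every regret rate, including a quasi-oracle rate, therefore holds for the counterfactual error as well.

## 5 Minimax Rates

We now observe $n$ independent copies of $(X,T,Y)$. We state rates for finite classes. Any other regret bound can be inserted into Theorems 1 and 3 in the same way.

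**Corollary 1.** *Suppose Assumption 3 holds and $|Y|\le2$. Let $\mathcal F\subset\mathcal F_d$ contain $f^*$ and consist of at most $2^k$ functions bounded by $2$, with $k\ge1$. For every $0<\theta<1-\rho$, the least-squares estimator $\hat f$ over $\mathcal F$ satisfies*
$$\mathbb E\,U(\hat f)\le\min\big\{(2d)^{C(\Lambda,\theta)}(k/n)^\theta,\ C_d\,(k/n)^{1-\rho}\big\}.$$
*If Assumption 4 also holds, then $\mathbb E\,U(\hat f)\le(2/\lambda)^{C(\Lambda)}k/n$.*

**Theorem 4 (Lower bounds).** *Consider the Gaussian design with $Y\in\{-1,1\}$.*

*(a) For $N\ge2$ and $1\le k\le n$, there is a class $\mathcal F\subset\Pi_1$ of size $2^k$ such that every estimator satisfies*
$$\max_{f^*\in\mathcal F}\mathbb E\,U(\hat f)\ge c\,\frac{(k/n)^{1-\rho}}{\log(4n/k)}.$$

*(b) For $N\ge d>n$, there is a class $\mathcal F\subset\Pi_d$ of size two such that every estimator satisfies $\max_{f^*\in\mathcal F}\mathbb E\,U(\hat f)\ge c\rho^2$.*

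*Here $c>0$ is universal.* (Proofs in Appendix E.)

For fixed rank, the worst-case minimax rate under Assumption 3 is thus $(k/n)^{1-\rho}$, up to a logarithm. Part (b) shows that the rank constraint is what makes extrapolation possible. Bounded feature norms and a small hypothesis class are not enough.

## 6 Limitations, Future Work and Potential Negative Societal Impacts

**Limitations and future work.** The parameter $\Lambda$ is large when the treatment nearly determines some direction of the covariates, and then $1-\rho\approx1/(2\Lambda^2)$. Theorem 4 shows that the resulting slow rate is unavoidable without further assumptions. Theorem 3 requires the fitted rank to be no larger than the true rank. We have not optimized the degrees of the polynomial constants, and we do not know whether Theorem 1(c) holds with a constant polynomial in $d$. Our results are theoretical, and they do not show that gradient descent finds a model with small regret.

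**Potential negative societal impacts.** The guarantees concern treatments that an individual would almost never have received, so observational data offer little direct check on them. They assume no hidden confounding and bound only an average error. They should not replace a trial in high-stakes decisions.

## 7 Conclusion

Low-rank product structure can take the place of overlap, even when both representations are learned. Under a sub-Gaussian assignment score, regret controls counterfactual error with a sharp exponent and no dependence on the ambient dimension. When the true features overlap, the two errors have the same rate.

## Appendix A: Other Related Work

**Structured treatments.** The regret analysis of [1] extends that of the R-learner [3]. Recent work covers mean potential outcomes for high-dimensional treatments [16], orthogonal learning with low-rank treatment embeddings [17], and the use of randomized data under non-overlap [18]. Our concern is the passage from regret to counterfactual error using observational data alone.

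**Extrapolation.** Transfer without bounded density ratios is known for additive models [19] and low-degree polynomials [20]. The qualitative idea in Proposition 1(b), that finite-rank kernels are governed by rectangles, is familiar in operator theory [21]. The split into a linear term and a quadratic remainder in Appendix D is standard in matrix completion [22].

**Matrix inequalities.** Forward hypercontractivity for matrix-valued functions appears in [23], reverse hypercontractivity for quantum channels in [24], and additive concentration of nonlinear matrix functions in [25]. Theorem 2 instead compares two conditional expectations multiplicatively in the semidefinite order. The reverse Bonami–Beckner inequalities for sparse functions [26, 27] suggested that a polynomial dependence on rank might be possible.

## Appendix B: Reduction to Rank One

**Proof of Proposition 1.** (a) We find a rank-one function that lies below $\varphi^2$ and keeps a fixed share of its $Q$-mass.

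Let $\varphi=g^\top h$, assume $V=\mathbb E_Q\varphi^2>0$, and put $\Sigma=\mathbb E\,gg^\top$. Set $g=0$ on the $P_X$-null set where $g\notin\operatorname{range}\Sigma$. With $\tilde g=(\Sigma^\dagger)^{1/2}g$ and $\tilde h=\Sigma^{1/2}h$, we have
$$\varphi=\tilde g^\top\tilde h,\qquad \mathbb E|\tilde g|^2\le d,\qquad \mathbb E|\tilde h|^2=V.$$
Write $\cos(x,t)$ for the cosine of the angle between $\tilde g(x)$ and $\tilde h(t)$ when both are nonzero. Pairs with $\cos^2<1/(2d)$ contribute at most $V/2$ to $\mathbb E_Q\varphi^2$.

Partition the unit sphere into at most $(25\sqrt d)^d$ cells of diameter at most $1/(6\sqrt d)$. Through the directions of $\tilde g$ and $\tilde h$, this defines at most $(625d)^d$ rectangles. On each of them, $\cos$ varies by at most $1/(3\sqrt d)$. Some rectangle $A\times B$ therefore satisfies
$$\sigma:=\sup_{A\times B}|\cos|\ge\frac1{\sqrt{2d}},\qquad \mathbb E_Q[\varphi^21_{A\times B}]\ge\frac{V}{2(625d)^d},$$
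and $|\cos|\ge\sigma/2$ throughout it.

Put $\alpha=\frac14\sigma^2|\tilde g|^21_A$ and $\beta=|\tilde h|^21_B$. Then $\frac14\varphi^21_{A\times B}\le\alpha\beta\le\varphi^2\le1$. In particular $\sup\alpha\cdot\sup\beta\le1$, so we can rescale both functions into $[0,1]$ without changing their product. Hence
$$\frac V{8(625d)^d}\le\mathbb E\alpha\,\mathbb E\beta\le\omega(\mathbb E_P\alpha\beta)\le\omega(\mathbb E_P\varphi^2).$$

(b) Under the rectangle condition, (a) applies with $\omega(y)=1\{y>0\}$, and (1) gives the implication. Conversely, suppose $P(A\times B)=0$ and $P_X(A)P_T(B)>0$. Then $P_T(B)<1$. For $f^*=0$ and $f=1_A1_B$ we get $R(f)=0$ and $U(f)=P_X(A)P_T(B)(1-P_T(B))>0$. ∎

**Remark 1.** Let $P_\perp$ be the uniform law on orthogonal pairs of unit vectors in $\mathbb R^d$, with $d$ large. By [11, Theorem 5.2], there is $\eta=e^{-c\sqrt d}$ such that $\mathbb E_{P_\perp}\alpha\beta\ge\frac12\mathbb E\alpha\,\mathbb E\beta$ whenever $\alpha,\beta$ take values in $[0,1]$ and have means at least $\eta$. Let $P=(1-\eta)P_\perp+\eta Q$. Separating the cases $\mathbb E\alpha\,\mathbb E\beta\ge\eta$ and $\mathbb E\alpha\,\mathbb E\beta<\eta$ shows that $\omega(y)=2\sqrt y$ is admissible for $P$. Yet $\varphi=x^\top t$ has $\mathbb E_Q\varphi^2=1/d$ and $\mathbb E_P\varphi^2=\eta/d$. So the factor in Proposition 1(a) is at least $e^{c'\sqrt d}$.

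## Appendix C: Proofs of the Transfer Bounds

### C.1 Preliminaries

We use the following known results. Here $W,W'$ are independent standard Gaussian vectors.

1. **Gaussian inequalities** [12, Chapter 5]. For Lipschitz $F$, $\mathrm{Ent}(F(W)^2)\le2\mathbb E|\nabla F(W)|^2$. If $F$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{y(F(W)-\mathbb EF(W))}\le e^{\Lambda^2y^2/2}$ for all $y\in\mathbb R$.
2. **Gaussian interpolation.** Suppose $F(z,z')$, its first derivatives and its mixed derivatives $\partial_{z_i}\partial_{z_i'}F$ are bounded and continuous. With $W_r=rW+\sqrt{1-r^2}W'$ and $0<r<1$,
$$\frac d{dr}\mathbb EF(W,W_r)=\sum_i\mathbb E\,\partial_{z_i}\partial_{z_i'}F(W,W_r).$$
This follows by integration by parts, since the joint density $p_r$ solves $\partial_rp_r=\sum_i\partial_{z_i}\partial_{z'_i}p_r$.
3. **Sub-Gaussian comparison** [13, Theorem 1.1], building on work of Talagrand and J. Liu. There is a universal $c_0$ with the following property. If $\mathbb Ee^{w^\top s}\le e^{\Lambda^2|w|^2/2}$ for all $w$, then $\mathbb EF(s)\le\mathbb EF(c_0\Lambda W)$ for every convex $F$.
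4. **Matrix Gaussian series** [14, Corollary 3.3, applied once for each $i$]. For symmetric $k\times k$ matrices $A_i$,
$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_iW_iA_i-\frac12\sum_iA_i^2\Big)\le k.$$
5. **Klein's inequality.** For $G\succ0$ and symmetric $B$, $\mathrm{tr}(GB)\le\mathrm{tr}(G\log G-G)+\mathrm{tr}\,e^B$.
6. **Daleckii–Krein formula** [15, Chapter 3]. At $D=\mathrm{diag}(\nu_j)\succ0$, the derivative of $K\mapsto K^p$ in direction $E$ has entries $E_{jl}(\nu_j^p-\nu_l^p)/(\nu_j-\nu_l)$. The quotient is read as $p\nu_j^{p-1}$ when $\nu_j=\nu_l$.

### C.2 Proof strategy

We first treat scalar functions, which gives the exponent $1-\rho$. For Theorem 2, we move from $Z'=Z$ to an independent $Z'$ by Gaussian interpolation. The derivative along this path is a weighted sum over matrix entries. For $p\le1/2$, each weight is controlled by the *smaller* of the two eigenvalues involved. The sum then splits over principal submatrices, and an entropy argument bounds each of these by a multiple of its size.

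### C.3 Scalar bounds

**Lemma 1.** *Suppose Assumption 3 holds.*

*(a) If $\beta:\mathcal T\to(0,1]$ is bounded away from zero, then $z\mapsto\sqrt{-2\log\mathbb E_z\beta(T)}$ is $\Lambda$-Lipschitz.*

*(b) For measurable $\alpha,\beta$ with values in $[0,1]$,*
$$(\mathbb E\alpha\,\mathbb E\beta)^{1/(1-\rho)}\le\mathbb E_P[\alpha(X)\beta(T)]\le(\mathbb E\alpha\,\mathbb E\beta)^{1/(1+\rho)}.$$

*Proof.* (a) Let $m(z)=\mathbb E_z\beta(T)$ and $u=-\log m$. The variational formula for entropy gives, for every $w$,
$$-w^\top\nabla u=\mathbb E_z\Big[\frac\beta m\,w^\top s_z\Big]\le\mathbb E_z\Big[\frac\beta m\log\frac\beta m\Big]+\log\mathbb E_ze^{w^\top s_z}\le u+\frac{\Lambda^2|w|^2}2.$$
Choosing $w=-\nabla u/\Lambda^2$ yields $|\nabla u|^2\le2\Lambda^2u$. So $\sqrt{2u+\eta}$ is $\Lambda$-Lipschitz for every $\eta>0$, and we let $\eta\to0$.

(b) By approximation, assume that $\beta$ is bounded away from zero. We use Herbst's argument for self-bounding functions. Let $\psi(y)=\log\mathbb Ee^{yu(Z)}$. Fact 1 with $F=e^{yu/2}$, together with $|\nabla u|^2\le2\Lambda^2u$, gives
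$$y\psi'(y)-\psi(y)\le\Lambda^2y^2\psi'(y).$$
Therefore $\chi(y)=(1/y-\Lambda^2)\psi(y)$, extended continuously at $0$, is nonincreasing on $\mathbb R$.

We have $\chi(-1)=-\log(\mathbb E\beta)/(1-\rho^2)$. The factor $1/y-\Lambda^2$ equals $\rho/(1-\rho^2)$ at $y=(1-\rho)/\rho$, and $-\rho/(1-\rho^2)$ at $y=-(1+\rho)/\rho$. Comparing the values of $\chi$ at these two points with $\chi(-1)$ gives
$$\big(\mathbb E\,m(Z)^{-(1-\rho)/\rho}\big)^\rho\le1/\mathbb E\beta,\qquad\big(\mathbb E\,m(Z)^{(1+\rho)/\rho}\big)^\rho\le\mathbb E\beta.$$
By conditional independence, $\mathbb E_P\alpha\beta=\mathbb E[\alpha(X)m(Z)]$. Hölder's inequality now yields
$$\mathbb E\alpha\le\mathbb E\big[(\alpha m)^{1-\rho}m^{-(1-\rho)}\big]\le\frac{(\mathbb E\alpha m)^{1-\rho}}{\mathbb E\beta},\qquad \mathbb E\alpha m\le(\mathbb E\alpha^{1+\rho}\,\mathbb E\beta)^{1/(1+\rho)}.$$
Since $\alpha^{1+\rho}\le\alpha$, both claims follow. ∎

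### C.4 An entropy bound for matrix gradients

**Lemma 2.** *In the setting of Theorem 2, fix $z$ and a $d\times k$ matrix $S$ with $S^\top M(z)S=I_k$. Then*
$$\sum_{i=1}^N\|S^\top\partial_iM(z)S\|_F^2\le2\bar\Lambda^2k\log(1/\epsilon).$$

*Proof.* Let $G=S^\top H(T)S\succ0$ and $s=s_z(T)$. Then $\mathbb E_zG=I_k$ and $A_i:=S^\top\partial_iM(z)S=\mathbb E_z[s_iG]$. From $\epsilon S^\top S\preceq I_k$ we get $G\preceq\epsilon^{-1}I_k$, so
$$\mathbb E_z\mathrm{tr}(G\log G)\le k\log(1/\epsilon).$$
Put $B=\bar\Lambda^{-2}\big(\sum_is_iA_i-\frac12\sum_iA_i^2\big)$. The map $s\mapsto\mathrm{tr}\,e^B$ is convex, so Facts 3 and 4 give $\mathbb E_z\mathrm{tr}\,e^B\le k$. Taking expectations in Fact 5,
$$\frac1{2\bar\Lambda^2}\sum_i\mathrm{tr}A_i^2=\mathbb E_z\mathrm{tr}(GB)\le k\log(1/\epsilon)-k+k.\qquad∎$$

### C.5 Proof of Theorem 2

Let $F(z,z')=\mathrm{tr}[(M(z)^{-1}M(z'))^p]$. This is a smooth function of the pair $(M(z),M(z'))$, which ranges over a compact set of positive definite matrices. Since $M$ is $C^1$ with bounded derivatives, Fact 2 applies to $F$.

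**Step 1: the mixed derivative.** Fix $z,z'$. Choose an invertible $S$ with $S^\top M(z)S=I$ and $S^\top M(z')S=D=\mathrm{diag}(\nu_1,\dots,\nu_d)$. Then $F(z,z')=\sum_j\nu_j^p$. Define the symmetric matrices
$$A^i=S^\top\partial_iM(z)S,\qquad B^i=D^{-1/2}S^\top\partial_iM(z')SD^{-1/2}.$$
The trace is invariant under simultaneous congruence of the two matrices. By the chain rule, $\partial_{z_i}\partial_{z_i'}F$ is therefore the mixed derivative at $(0,0)$ of $\mathrm{tr}\,K(y,y')^p$, where
$$K(y,y')=(I+yA^i)^{-1}\big(D+y'D^{1/2}B^iD^{1/2}\big).$$
Since $(I+yA^i)^{-1}=K(y,0)D^{-1}$,
$$\partial_{y'}\mathrm{tr}\,K^p\big|_{y'=0}=p\,\mathrm{tr}\big(K(y,0)^pD^{-1/2}B^iD^{1/2}\big).$$
Also $\partial_yK(0,0)=-A^iD$. Fact 6 then gives
$$\partial_{z_i}\partial_{z_i'}F=-\sum_{j,l}c_{jl}A^i_{jl}B^i_{jl},\qquad c_{jl}=p\sqrt{\nu_j\nu_l}\;\frac{\nu_j^p-\nu_l^p}{\nu_j-\nu_l}.$$

**Step 2: the weights.** Suppose $\nu_j=q^2\nu_l$ with $q>1$. Since $2p\le1$, we have $q^{2p}-1\le2p(q-1)$, and hence
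$$c_{jl}=p\,\nu_l^p\,\frac{q(q^{2p}-1)}{q^2-1}\le2p^2\nu_l^p.$$
If $\nu_j=\nu_l$, then $c_{jl}=p^2\nu_l^p$. In all cases $0\le c_{jl}\le2p^2\min(\nu_j^p,\nu_l^p)$.

**Step 3: summing over level sets.** For $y>0$, let $J_y=\{j:\nu_j^p>y\}$. Apply Lemma 2 at $z$ to the columns of $S$ indexed by $J_y$. This gives
$$\sum_{i,j,l}\min(\nu_j^p,\nu_l^p)(A^i_{jl})^2=\int_0^\infty\sum_i\sum_{j,l\in J_y}(A_{jl}^i)^2\,dy\le2\bar\Lambda^2\log(1/\epsilon)\int_0^\infty|J_y|\,dy.$$
The last integral equals $F(z,z')$. The same bound holds for $B^i$, by Lemma 2 at $z'$ with the columns of $SD^{-1/2}$. Using $|A^i_{jl}B^i_{jl}|\le\frac12\big((A^i_{jl})^2+(B^i_{jl})^2\big)$, we obtain
$$\Big|\sum_i\partial_{z_i}\partial_{z_i'}F\Big|\le4p^2\bar\Lambda^2\log(1/\epsilon)\,F.$$

**Step 4: interpolation.** The function $\Psi(r)=\mathbb EF(W,W_r)$ is positive and continuous on $[0,1]$, and $\Psi(1)=d$. By Fact 2 and Step 3, $|(\log\Psi)'|\le4p^2\bar\Lambda^2\log(1/\epsilon)$ on $(0,1)$. Hence $\Psi(0)\le d\epsilon^{-4\bar\Lambda^2p^2}$. ∎

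### C.6 Proof of Theorem 1

Part (c) is Proposition 1(a) with $\omega(y)=y^{1-\rho}$, which is admissible by Lemma 1(b).

For (a) and (b), let $\varphi=g^\top h$ and take any $\epsilon\in(0,1]$ with $\epsilon\ge\mathbb E_P\varphi^2$. It suffices to prove the bounds with $\epsilon$ in place of $\mathbb E_P\varphi^2$. Put $H=(1-\epsilon)hh^\top+\epsilon I$, so that $\epsilon I\preceq H\preceq I$ and $hh^\top\preceq H$. Let $Z'$ be a copy of $Z$ independent of $(X,Z,T)$, and define
$$q(z)=g(X)^\top M(z)g(X)\in[0,1],\qquad\Gamma=\lambda_{\max}(M(Z)^{-1}M(Z')).$$
Conditional independence and Theorem 2 give, for $0<p\le1/2$,
$$\mathbb Eq(Z)\le2\epsilon,\qquad\mathbb Eq(Z')\ge\mathbb E_Q\varphi^2,\qquad\mathbb E\Gamma^p\le d\epsilon^{-4\bar\Lambda^2p^2}.\tag{3}$$

**Part (a).** Let $p=1/(2+8\bar\Lambda^2)$ and $\vartheta=p/(1+p)=2\theta_0$. We have $q(Z')\le\min(1,\Gamma q(Z))\le(\Gamma q(Z))^\vartheta$. By Hölder's inequality and (3),
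$$\mathbb E_Q\varphi^2\le(\mathbb E\Gamma^p)^{1-\vartheta}(2\epsilon)^\vartheta\le2d\,\epsilon^{\vartheta(1-4\bar\Lambda^2p)}\le2d\,\epsilon^{\theta_0}.$$

**Part (b).** Here Theorem 2 bounds the mean of a supremum over directions, and scalar concentration supplies its sharp tail. For $0<|v|\le1$, let
$$\psi_v(z)=\sqrt{-2\log v^\top M(z)v},\qquad\mu_v=\mathbb E\psi_v(Z),\qquad\Delta(z)=\sup_v(\psi_v(z)-\mu_v).$$
Each $\psi_v$ is $\Lambda$-Lipschitz by Lemma 1(a). Hence $\Delta$ is finite and $\Lambda$-Lipschitz, and $\mathbb E\Delta(Z)\ge0$.

Since $\psi_v(Z)^2-\psi_v(Z')^2\le2\log\Gamma$, we have, for all $v$,
$$\psi_v(Z)-\psi_v(Z')\le\sqrt{(2/p)\log(1+\Gamma^p)}.$$
Average over $Z'$, take the supremum over $v$, and average over $Z$. Jensen's inequality and (3) give
$$(\mathbb E\Delta(Z))^2\le\frac2p\log(2d)+8\bar\Lambda^2p\log(1/\epsilon).\tag{4}$$

Next use $-\psi_v^2/2\le-y\psi_v+y^2/2$ with $y=\mu_v/(1+\Lambda^2)$. By Fact 1,
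$$v^\top\mathbb EM(Z')\,v=\mathbb Ee^{-\psi_v(Z')^2/2}\le\exp\Big(-\frac{\mu_v^2}{2(1+\Lambda^2)}\Big).$$
Fix $\vartheta\in(\theta,1-\rho)$. Then $\vartheta(1+\Lambda^2)<1$, so $\kappa_0=\vartheta/(1-\vartheta(1+\Lambda^2))$ is positive. From $0\le\psi_v(z)\le\mu_v+\Delta(z)$ and Cauchy–Schwarz,
$$\vartheta\psi_v(z)^2\le\frac{\mu_v^2}{1+\Lambda^2}+\kappa_0\Delta(z)^2.$$
Combining the last two displays, for every $z$ and every $|v|\le1$,
$$v^\top\mathbb EM(Z')\,v\le(v^\top M(z)v)^\vartheta e^{\kappa_0\Delta(z)^2/2}.$$
Substitute $v=g(X)$ and $z=Z$, and put $\kappa=\kappa_0/(1-\vartheta)$. Hölder's inequality and (3) yield
$$\mathbb E_Q\varphi^2\le(2\epsilon)^\vartheta\big(\mathbb Ee^{\kappa\Delta(Z)^2/2}\big)^{1-\vartheta}\le2\epsilon^\vartheta\,\mathbb Ee^{\kappa\Delta(Z)^2/2}.$$

The quantity $\kappa$ is strictly increasing in $\vartheta$ and equals $\Lambda^{-2}$ at $\vartheta=1-\rho$. Thus $\eta=1-\kappa\Lambda^2>0$. With an independent $\xi\sim\mathcal N(0,1)$, Fact 1 gives
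$$\mathbb Ee^{\kappa\Delta^2/2}=\mathbb Ee^{\sqrt\kappa\,\xi\Delta}\le\mathbb Ee^{\sqrt\kappa\,\xi\,\mathbb E\Delta+\kappa\Lambda^2\xi^2/2}=\eta^{-1/2}e^{\kappa(\mathbb E\Delta)^2/(2\eta)}.$$
Inserting (4),
$$\mathbb E_Q\varphi^2\le2\eta^{-1/2}(2d)^{\kappa/(\eta p)}\,\epsilon^{\vartheta-4\bar\Lambda^2p\kappa/\eta}.$$
Finally, choose $p\in(0,1/2]$, depending only on $\Lambda$ and $\theta$, so that the last exponent is at least $\theta$. ∎

## Appendix D: Proof of the Oracle Bound

In this appendix, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L_2$ norm, with a subscript $P$ or $Q$ where the law matters. Constants $C,C_1$ depend only on $\Lambda$. Put
$$h^\circ=h^*-\mathbb Eh^*,\qquad\Sigma=\mathbb E\,g^*g^{*\top},\qquad\gamma=\frac1{1+\rho}-\frac12\in(0,\tfrac12),\qquad C_\rho=\Big(1+\frac1{2\gamma}\Big)^2.$$
By Assumption 4, both $\Sigma$ and $\mathbb E\,h^\circ h^{\circ\top}$ lie between $\lambda I$ and $I$.

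### D.1 Functions with small support

**Lemma 3.** *If $\alpha(x),\beta(t)\ge0$ vanish outside $A$ and $B$ respectively, then*
$$\mathbb E_P\alpha\beta\le C_\rho\,(P_X(A)P_T(B))^\gamma\,\|\alpha\|\,\|\beta\|.$$

*Proof.* Write $\alpha$ and $\beta$ as integrals of the indicators of their level sets, and apply the upper bound of Lemma 1(b). The double integral factorizes. Its first factor is at most
$$\int_0^\infty\min\big(P_X(A),\|\alpha\|^2/y^2\big)^{1/2+\gamma}dy=\sqrt{C_\rho}\,P_X(A)^\gamma\|\alpha\|,$$
and the second is bounded in the same way. ∎

### D.2 The linearized problem

**Lemma 4.** *Let $u:\mathcal X\to\mathbb R^d$ and $v:\mathcal T\to\mathbb R^d$ be square integrable, with $\mathbb E[g^*u^\top]=0$ and $\mathbb Ev=0$. Then $\ell=u^\top h^\circ+g^{*\top}v$ satisfies*
$$\mathbb E\,\mathrm{Var}_P(\ell\mid X)\ge(\lambda/2)^{C_1}(\|u\|^2+\|v\|^2).$$

*Proof.* We show that $u$ and $v$ have small tails, truncate them, and apply Theorem 1.

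Normalize so that $\|u\|^2+\|v\|^2=1$. Let $e(x)=\mathbb E_P[\ell\mid X=x]$, $r=\ell-e$ and $\xi=\|r\|_P$. We may assume $\xi\le\lambda^{3/2}/16$, since otherwise there is nothing to prove.

The function $w=2|u|+|e|$ satisfies $\|w\|\le5$ and $|r-g^{*\top}v|\le w$. Define $\pi\in(0,1)$ by $5C_\rho\pi^\gamma=\lambda^{3/2}/16$, and let $K=5/\sqrt\pi$. Then $5\le K\le(2/\lambda)^C$ and $\sqrt\pi\le\pi^\gamma\le\sqrt\lambda/80$. The sets $A=\{w>K\}$ and $B=\{|v|>K\}$ each have probability at most $\pi$.

*The tail of $u$.* Let $\zeta=1_Au^\top(h^*-\mathbb E[h^*\mid X])$. It has conditional mean zero given $X$, and it satisfies $\|\zeta\|_P\le\|u1_A\|$ and $|\zeta|\le2|u|1_A$. By Assumption 4 and Lemma 3,
$$\xi\|u1_A\|\ge\mathbb E_P[r\zeta]=\mathbb E_P\zeta^2+\mathbb E_P[\zeta\,g^{*\top}v]\ge\lambda\|u1_A\|^2-2C_\rho\pi^\gamma\|u1_A\|.$$

*The tail of $v$.* Taking $\zeta=1_Bg^{*\top}v$ instead,
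$$\xi\|v1_B\|\ge\mathbb E_P[r\zeta]\ge\mathbb E_P\zeta^2-\mathbb E_P[w|v|1_B]\ge\lambda\|v1_B\|^2-5C_\rho\pi^\gamma\|v1_B\|.$$
Hence $\|u1_A\|$ and $\|v1_B\|$ are both at most $\sqrt\lambda/8$.

*Truncation.* The two terms of $\ell$ are orthogonal under $Q$ because $\mathbb E[g^*u^\top]=0$. So $\|\ell\|_Q\ge\sqrt\lambda$. Since $\mathbb E_Q[\ell\mid X]=0$,
$$\|r1_{A^c}\|_Q\ge\|\ell1_{A^c}\|_Q\ge\sqrt\lambda-\|u1_A\|-\sqrt\pi.$$
Also $\|r1_B\|_Q\le5\sqrt\pi+\|v1_B\|$. Together these give $\|r1_{A^c}1_{B^c}\|_Q\ge\sqrt\lambda/2$.

The truncated function is the inner product of $1_{A^c}(u,g^*,-e)$ and $1_{B^c}(h^\circ,v,1)$. Both vectors have squared norm at most $2K^2$. Thus $\varphi=r1_{A^c}1_{B^c}/(2K^2)$ lies in $\Pi_{2d+1}$, and $\mathbb E_P\varphi^2\le\xi^2$. Theorem 1(a) and $d\le1/\lambda$ give
$$\frac\lambda{16K^4}\le\mathbb E_Q\varphi^2\le\frac6\lambda\,\xi^{2\theta_0}.$$
As $K\le(2/\lambda)^C$, the lemma follows. ∎

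### D.3 Proof of Theorem 3

Let $f=b+g^\top h$, and write $U=U(f)$ and $R=R(f)$. Let $U_0\le\lambda^2/4$ be a power of $\lambda/2$, to be fixed below.

**Large error.** If $U\ge U_0$, then (2) gives $R\ge(\lambda U_0/96)^{1/\theta_0}$. Since $U\le4$ always, the theorem holds in this case.

**Small error.** Suppose $U<U_0$. We first align the learned features with the true ones. Let $\bar h=h-\mathbb Eh$ and $\delta=g^\top\bar h-g^{*\top}h^\circ$. This differs from $f-f^*$ by a function of $x$, and it satisfies $\|\delta\|_Q^2=U$ and $|\delta|\le4$. Define
$$S=\Sigma^{-1}\mathbb E[g^*g^\top],\qquad v=S\bar h-h^\circ.$$
Then $\mathbb Ev=0$. For each $t$, the function $g^{*\top}v(t)$ is the $L_2(P_X)$ projection of $\delta(\cdot,t)$ onto the span of the coordinates of $g^*$. Consequently
$$|v|\le4/\sqrt\lambda,\qquad \|v\|\le\sqrt{U/\lambda}\le\sqrt\lambda/2.$$

Since $S\bar h=h^\circ+v$, every unit vector $a$ satisfies
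$$\sqrt\lambda/2\le\|a^\top S\bar h\|\le3/2.\tag{5}$$
Also $\|a^\top S\bar h\|\le|S^\top a|$. So $S$ is invertible, and $S^{-1}$ has operator norm at most $2/\sqrt\lambda$.

Put $u=S^{-\top}g-g^*$. Then $|u|\le4/\sqrt\lambda$ and $\mathbb E[g^*u^\top]=0$. From $g^\top\bar h=(g^*+u)^\top(h^\circ+v)$ we get
$$\delta=u^\top S\bar h+g^{*\top}v=\ell+u^\top v,$$
with $\ell$ as in Lemma 4. Let $V=\|u\|^2+\|v\|^2$. The terms $u^\top S\bar h$ and $g^{*\top}v$ are orthogonal under $Q$, so (5) gives
$$\lambda V/4\le U\le3V.$$

It remains to control the quadratic term. Apply the upper bound of Lemma 1(b) to $\lambda|u|^2/16$ and $\lambda|v|^2/16$. This yields
$$\|u^\top v\|_P^2\le\mathbb E_P\big[|u|^2|v|^2\big]\le(16/\lambda)^2V^{1+2\gamma}.$$
By Lemma 4 and the triangle inequality,
$$\sqrt R\ge\sqrt V\Big((\lambda/2)^{C_1/2}-\frac{16}\lambda V^\gamma\Big).$$
We have $V\le4U_0/\lambda$. Fix the power defining $U_0$, depending only on $\Lambda$, so that the bracket is at least half of its first term. Then $R\ge(\lambda/2)^{C_1}V/4\ge(\lambda/2)^{C_1}U/12$. ∎

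## Appendix E: Proofs of the Minimax Rates

**Proof of Corollary 1.** The excess loss $(Y-f)^2-(Y-f^*)^2$ is bounded by $16$ in absolute value. Its mean is $\mathbb E_P(f-f^*)^2$, and its second moment is at most $64$ times its mean. Bernstein's inequality and a union bound give $\mathbb E_P(\hat f-f^*)^2\le C(k+y)/n$ with probability at least $1-e^{-y}$, for every $y>0$.

Since $R(\hat f)\le\mathbb E_P(\hat f-f^*)^2$, we get $\mathbb E\,R(\hat f)\le Ck/n$. The first claim follows from (2) and Jensen's inequality, and the second from Theorem 3. ∎

**Proof of Theorem 4.** We use the standard two-point bound. Suppose two parameters are at squared distance $D$ in a Hilbert seminorm, and their sample laws are within total variation $1/2$. Then the average of the two squared-error risks of any estimator is at least $D/8$.

(a) Let $a=\sqrt{(1-\rho)\log(4n/k)}$, $A=\{x_1>a\}$ and $B=\{t_1<-a\}$. Both sets have probability $q=\Pr(X_1>a)\le1/2$. The Gaussian tail bound $q\ge ce^{-a^2/2}/(1+a)$ gives
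$$q^2\ge c\,\frac{(k/n)^{1-\rho}}{\log(4n/k)}.$$
Since $X_1-T_1\sim\mathcal N(0,2(1-\rho))$,
$$P(A\times B)\le\Pr(X_1-T_1>2a)\le e^{-a^2/(1-\rho)}=\frac k{4n}.$$

Split the range of $x_2$ into intervals $I_1,\dots,I_k$ of equal probability. For $\sigma\in\{0,1\}^k$, define
$$f_\sigma(x,t)=\Big(\sum_j\sigma_j1_{I_j}(x_2)\Big)1_A(x)\,1_B(t)\in\Pi_1.$$
Changing $\sigma_j$ affects the sample only if some observation lies in $A\times B$ and has $x_2\in I_j$. This event has probability at most $1/4$.

The loss $U$ is a sum of contributions from the sets $\{x_2\in I_j\}$. On the $j$th set, the two values of $\sigma_j$ are at squared distance $q^2(1-q)/k$. Average over $\sigma$ and apply the two-point bound to each $j$, as in Assouad's lemma. The average risk is at least $q^2/16$.

(b) Let $\tilde\rho=\mathbb E_P\,\mathrm{sgn}(X_1T_1)=\frac2\pi\arcsin\rho$, and define
$$\varphi(x,t)=\frac{\mathrm{sgn}(t_d)}2\Big(\frac1{d-1}\sum_{j<d}\mathrm{sgn}(x_j)\,\mathrm{sgn}(t_j)-\tilde\rho\Big).$$
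This lies in $\Pi_d$, with
$$g(x)=\frac1{\sqrt2}\Big(\Big(\frac{\mathrm{sgn}\,x_j}{\sqrt{d-1}}\Big)_{j<d},\,1\Big),\qquad h(t)=\frac{\mathrm{sgn}\,t_d}{\sqrt2}\Big(\Big(\frac{\mathrm{sgn}\,t_j}{\sqrt{d-1}}\Big)_{j<d},\,-\tilde\rho\Big).$$
Take $\mathcal F=\{0,\varphi\}$. Under $Q$, we have $\mathbb E_Q[\varphi\mid X]=0$ and $\mathbb E_Q\varphi^2\ge\tilde\rho^2/4$. So the two hypotheses are at squared distance at least $\rho^2/\pi^2$.

Under $P$, we have $\mathbb E_P\varphi^2\le1/(4(d-1))$. For one observation, the $\chi^2$-divergence of the law under $\varphi$ from the law under $0$ equals $\mathbb E_P\varphi^2$. The Kullback–Leibler divergence between the samples is therefore at most $n/(4(d-1))\le1/4$. Pinsker's inequality and the two-point bound complete the proof. ∎
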